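\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket,mathtools,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\crefname{fact}{Fact}{Facts}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\vir}{\mathrm{vir}}
\newcommand{\no}[1]{{:}#1{:}}

\title{Coupled-cluster tomography and learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled-cluster states are the standard ansatz for correlated electrons.
We show that they can be learned in polynomial time from the same single-copy measurements that suffice for Slater determinants.
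Given the reference determinant, the amplitudes of a rank-$k$ state solve linear systems built from its $(2k-1)$-body reduced density matrix.
We prove that these systems are polynomially well conditioned whenever the amplitudes are polynomially bounded.
No locality, spectral gap or weak correlation is assumed, and the overlap with the reference may be exponentially small.
We then learn the reference as well.
For states with only double excitations, a gap in the natural occupations suffices.
For every fixed rank $k\ge2$, including CCSD, we give a spectral algorithm that, at constant filling, finds both the reference and the amplitudes in smoothed polynomial time.
\end{abstract}

\section{Introduction}

A Slater determinant is fixed by its one-body reduced density matrix (1-RDM).
O'Gorman~\cite{OGo22} made this quantitative and obtained a polynomial-time learning algorithm based on fermionic classical shadows; see also~\cite{AG23}.
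Later work sharpened the sample complexity and covered all Gaussian states~\cite{BMEL25,CZ26,Che26}.
However, the reason to put electrons on a quantum computer is that they are correlated.
Efficient learners are known for states with logarithmically many non-Gaussian gates~\cite{MH25}, and for Gaussian rotations of certain products of small blocks~\cite{HSO26,AAM26}.
The coupled-cluster states $e^T\ket\Phi$ with which chemists describe correlation~\cite{BM07} are in general of neither kind.

The usual way to obtain the cluster operator $T$ from a quantum state $\ket\psi$ is to estimate its overlaps with $\ket\Phi$ and with excited determinants, and to divide~\cite{Sch24,FAMG27}.
The estimators of~\cite{OGo22,WHLB23} supply such overlaps with additive error.
The cost of dividing therefore grows like $\abs{\braket{\Phi|\psi}}^{-2}$, which is exponential even for a collection of independent molecules.
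Alternatively, one can estimate the fidelity with every state in a net~\cite{HKP20}, using polynomially many copies but exponential time.
We give what are, to our knowledge, the first polynomial-time algorithms for this problem.

\paragraph{Reduced density matrices}

We consider $n$ electrons in $m$ modes, with annihilation operators $a_1,\dots,a_m$.
By \emph{the $r$-RDM to accuracy $\eta$} we mean estimates, each within $\eta$, of the expectations of all products of $l$ creation and $l$ annihilation operators, in any order, for $l\le r$.
Each such product is a combination of even Majorana monomials of degree at most $2r$, with coefficients of total modulus at most $1$.
The following result is thus the only quantum subroutine that we need.

\begin{theorem}[\cite{ZRM21}; see also \cite{OGo22}]\label{thm:shadows}
Measuring $O\bigl(r(2m)^r\log(m/\delta)/\eta^2\bigr)$ copies of a state, each in an independent random basis that is both Gaussian and Clifford, gives its $r$-RDM to accuracy $\eta$ with probability at least $1-\delta$.
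The classical processing takes time polynomial in the number of copies.
\end{theorem}

\paragraph{Coupled-cluster states}

Let $\ket\Phi$ be a Slater determinant, called the \emph{reference}.
Choose orthonormal orbitals, with annihilation operators $b_j$, so that those in $\occ=[n]$ are occupied in $\ket\Phi$ and those in $\vir=[m]\setminus[n]$ are empty (virtual). Set
\begin{align}
z_j&=b_j\quad(j\in\occ),& z_j&=b_j^\dagger\quad(j\in\vir).
\end{align}
These operators anticommute, and $z_j^\dagger\ket\Phi=0$.
Write $z_S$ for their product over $S\subseteq[m]$ in increasing order.
An \emph{excitation of rank $l\ge1$} is a set with $l$ occupied and $l$ virtual indices.
A \emph{rank-$k$ coupled-cluster state} is a unit vector
\begin{align}
\ket\psi&\propto e^T\ket\Phi,& T&=\sum_S t_Sz_S,
\end{align}
where $S$ runs over the excitations of rank at most $k$ and $t_S\in\mathbb C$.
Rank $1$ gives the Slater determinants not orthogonal to $\ket\Phi$~\cite{Tho60}, and rank $2$ is coupled cluster with singles and doubles (CCSD).
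We call $T$ \emph{$B$-bounded} if
\begin{align}
1+\sum_{S\ni j}\abs{t_S}\le B\qquad\text{for all }j\in[m].
\end{align}
For example, $m/4$ disjoint doubles of amplitude $1$ give $B=2$ and $\abs{\braket{\Phi|\psi}}^2=2^{-m/4}$.

With polynomial $B$, these states are rich enough to encode any quantum computation.
The proof, in \cref{sec:circuits}, adapts the approximate postselection used for tensor networks in~\cite{ABN24}.

\begin{restatable}{proposition}{circuitprop}\label{prop:circuits}
Consider a circuit of $N$ Hadamard, phase and controlled-$Z$ gates on at most $N$ qubits, and let $\theta\in(0,1)$.
Encode its output with four modes per qubit, next to $O(N)$ further modes of fixed occupation.
The result is within trace distance $\theta$ of a rank-$2$ coupled-cluster state with $B=O(N^2/\theta^2)$.
\end{restatable}

\paragraph{Learning a coupled-cluster state}

Our first main result treats the usual situation, in which the reference is known.
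Throughout, the learner is given $n$, $k$ and the bounds that appear in the hypotheses.\footnote{Linear algebra and convex optimization are treated as exact.}

\begin{restatable}{theorem}{knownthm}\label{thm:known}
Let $\ket\psi\propto e^T\ket\Phi$, where $\ket\Phi$ is known and $T$ is any $B$-bounded cluster operator of rank at most $k$. Let $\epsilon\in(0,1]$.
Given the $(2k-1)$-RDM in the orbitals $b_j$ to accuracy $\epsilon/(4mB)^{4k-1}$, one can compute in time $m^{O(k)}$ a cluster operator $\hat T$ of rank at most $k$ with
\begin{align*}
\sum_S\abs{\hat t_S-t_S}\le\epsilon/2 .
\end{align*}
The normalized state $e^{\hat T}\ket\Phi$ is then within trace distance $\epsilon$ of $\ket\psi$.
Hence $(mB)^{O(k)}\log(1/\delta)/\epsilon^2$ copies and time suffice to learn $\ket\psi$ with failure probability $\delta\le1/2$.
Moreover, no other state, pure or mixed, has the same $(2k-1)$-RDM.
\end{restatable}

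The starting point is a standard identity of coupled-cluster algebra: $\ket\psi$ is annihilated by $e^Tz_j^\dagger e^{-T}=z_j^\dagger-[z_j^\dagger,T]$.
This equation is linear in $T$, and we solve it by least squares.
Doing so is a fermionic form of score matching~\cite{Hyv05}, which was shown in~\cite{Pab23} to be efficient for classical densities with polynomial exponents.
It is also related to learning a Hamiltonian from the kernel of a correlation matrix~\cite{QR19,BAL19}, and to operator score matching for Hamiltonians~\cite{SJL26}.

The difficulty in all such methods is conditioning.
Here the annihilating operators act on vectors $g(z)\ket\psi$ as exact derivatives of the polynomial $g$.
They can therefore extract any coefficient of $g$ at polynomial cost, so no low-degree polynomial can nearly annihilate $\ket\psi$ (\cref{lem:key}).
There is no conflict between \cref{prop:circuits} and the hardness of learning general circuit states, because the learner uses far more than $1/\theta^2$ copies.

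\paragraph{Amplitudes of a general state}

Every $n$-electron pure state not orthogonal to $\ket\Phi$ is proportional to $e^T\ket\Phi$ for a unique $T$ of unrestricted rank.
The method still applies if the high ranks are small \emph{per orbital}, in which case dropping them may leave only exponentially small fidelity.

\begin{restatable}{theorem}{generalthm}\label{thm:general}
Let $\ket\psi\propto e^T\ket\Phi$, where $\ket\Phi$ is known and $T$ is $B$-bounded, of any rank.
Suppose that for each $j$, the sum of $\abs{t_S}$ over the excitations $S\ni j$ of rank above $k$ is at most $\tau$.
Given the $(2k-1)$-RDM in the orbitals $b_j$ to accuracy $\eta$, one can compute in time $m^{O(k)}$ every amplitude of rank exactly $k$ to within $2B^{2k-1}(\tau+B\sqrt\eta)$.
\end{restatable}

This error bound does not depend on $m$.
For fixed $B$, $\eta$ and failure probability, all the doubles are obtained from $O(m^3\log m)$ copies.
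\cref{thm:known,thm:general} are proven in \cref{sec:known}.

\paragraph{Learning the reference}

To extend the learning of Slater determinants in full, we must also find $\ket\Phi$.
A rough guess does not suffice, since a change of reference generally destroys the low rank of $T$.
The determinant closest to $\ket\psi$, studied in~\cite{PZD26}, need not be the reference either.
When odd ranks are absent, as in the Brueckner and orbital-optimized doubles ans\"atze, the 1-RDM is enough.

\begin{restatable}{theorem}{eventhm}\label{thm:even}
Let $\ket\psi\propto e^T\ket\Phi$, where $\ket\Phi$ is unknown and $T$ is $B$-bounded and contains only even ranks, up to $k$.
Suppose that every orbital in the occupied space has expected occupation at least $\gamma>0$ larger than every orbital in the virtual space.
Then $(mB)^{O(k)}\log(1/\delta)/(\gamma\epsilon)^2$ copies and time suffice to find a rank-$k$ coupled-cluster state within trace distance $\epsilon$ of $\ket\psi$, with failure probability $\delta\le1/2$.
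\end{restatable}

The case $T=0$ is the learning of a Slater determinant.
Once singles are present, the natural orbitals no longer identify the reference.
Our second main result finds it anyway, in the smoothed model of~\cite{ST04} and with no condition on the occupations.

\begin{restatable}{theorem}{smoothedthm}\label{thm:smoothed}
Fix $k\ge2$ and $\nu>0$. Let $m$ be sufficiently large and $\nu m\le n\le(1-\nu)m$.
Let $\ket\Phi$ be any unknown Slater determinant, and let $T_0$ be any $B$-bounded cluster operator of rank at most $k$.
For $\sigma\in(0,1]$ and independent standard complex Gaussians $\xi_S$, set
\begin{align*}
T=T_0+\sigma\sum_{S\text{ of rank }k}\xi_Sz_S .
\end{align*}
There is an algorithm that measures $\poly(m,B,1/\sigma,1/\delta)/\epsilon^2$ copies of $\ket\psi\propto e^T\ket\Phi$ as in \cref{thm:shadows}, runs in time polynomial in that number, and outputs the reference and amplitudes of a rank-$k$ coupled-cluster state.
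With probability at least $1-\delta$ over the $\xi_S$ and the measurements, this state is within trace distance $\epsilon$ of $\ket\psi$.
\end{restatable}

The algorithm finds the low-degree operators that remove one electron and annihilate $\ket\psi$, and reads the occupied space from their leading terms.
The work lies in excluding spurious approximate annihilators.
This is a least singular value problem for a random matrix with polynomial entries, a type of problem studied in~\cite{BESV24}.
Our matrix has dimension $m^{\Theta(k)}$ and a forced kernel, and we treat it directly in \cref{sec:unknown}.

We have not optimized any exponents.
The outputs are lists of amplitudes, not preparation circuits, and the results concern ordinary coupled cluster, not its unitary variant.
Whether the perturbation in \cref{thm:smoothed} can be removed remains open.

\appendix
\section{Learning with a known reference}\label{sec:known}

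\subsection{Additional notation}

We set $r=2k-1$.
A \emph{polynomial} is an element $g=\sum_Sg_Sz_S$ of the Grassmann algebra generated by the $z_j$.
Its coefficient norms are $\norm g_1$ and $\norm g_2$.
The first is submultiplicative and bounds the operator norm.
The left derivative $\partial_j$ satisfies $z_j^\dagger g\ket\Phi=(\partial_jg)\ket\Phi$.
Since $T$ is even, it commutes with every polynomial, and $[z_j^\dagger,T]=\partial_jT$. Define
\begin{align}
A_j=e^Tz_j^\dagger e^{-T}=z_j^\dagger-\partial_jT .
\end{align}
If $T$ is $B$-bounded, then $\norm{A_j}\le1+\norm{\partial_jT}_1\le B$.
Because $g\ket\psi$ is a fixed multiple of $e^Tg\ket\Phi$,
\begin{align}\label{eq:derivative}
A_j\,g\ket\psi=(\partial_jg)\ket\psi\qquad\text{for every polynomial }g .
\end{align}
In particular, $A_j\ket\psi=0$.

\subsection{Conditioning}

\begin{lemma}\label{lem:key}
Let $T$ be $B$-bounded, of any rank, and let $g$ have degree at most $d$. Then
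\begin{align}
\norm g_1\le(3mB)^d\norm{g\ket\psi},
\qquad\text{and}\qquad
\abs{g_S}\le B^d\norm{g\ket\psi}\quad\text{whenever }\abs S=d .
\end{align}
\end{lemma}

\begin{proof}
The polynomial $\bigl(\prod_{j\in S}\partial_j\bigr)g$ has degree at most $d-\abs S$, involves no variable in $S$, and has constant term $\pm g_S$.
The map $z_j\partial_j$ keeps exactly the monomials containing $z_j$, so $\prod_{j\notin S}(1-z_j\partial_j)$ extracts this constant term.
When we expand the product, terms with more than $d-\abs S$ factors give zero.
By \cref{eq:derivative},
\begin{align}
\pm g_S\ket\psi=\sum_{\substack{R\cap S=\emptyset\\ \abs R\le d-\abs S}}(-1)^{\abs R}
\Bigl(\prod_{j\in R}z_jA_j\Bigr)\Bigl(\prod_{j\in S}A_j\Bigr)\,g\ket\psi .
\end{align}
Each term has norm at most $B^{\abs R+\abs S}\norm{g\ket\psi}$.
If $\abs S=d$, there is only one term.
Summing over all $S$ gives the factor $\sum_{i\le d}\binom mi(2B)^i\le(1+2mB)^d\le(3mB)^d$.
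\end{proof}

\subsection{Recovering the amplitudes}

\knownthm*

\begin{proof}
Let $\kappa=(3mB)^r$ and $\eta=\epsilon/(4mB)^{2r+1}$, so that $\kappa^2\eta\le\epsilon/(4mB)\le1/2$.
Fix $j\in\vir$. Let $\mathcal S_j$ consist of the sets $S\not\ni j$ for which $S\cup\{j\}$ is an excitation of rank at most $k$.
For $S,S'\in\mathcal S_j$, put
\begin{align}
G_{S,S'}&=\braket{\psi|z_S^\dagger z_{S'}|\psi},& h_S&=\braket{\psi|z_S^\dagger z_j^\dagger|\psi}.
\end{align}
These are entries of the $r$-RDM, so we have estimates $\hat G$ and $\hat h$ with entrywise error at most $\eta$.
Identify polynomials supported on $\mathcal S_j$ with their coefficient vectors.
Then $p=\partial_jT$ satisfies $Gp=h$, and \cref{lem:key} says that
\begin{align}\label{eq:gram}
\norm g_1^2\le\kappa^2\,g^\dagger Gg .
\end{align}
If $\hat Gg=0$, the right side is at most $\kappa^2\eta\norm g_1^2$, which forces $g=0$.
We can therefore compute $\hat p=\hat G^{-1}\hat h$.

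The error $g=\hat p-p$ obeys $Gg=(G-\hat G)\hat p+(\hat h-h)$.
Each entry of this vector has modulus at most $\eta(\norm{\hat p}_1+1)\le\eta(B+\norm g_1)$.
By \cref{eq:gram}, $\norm g_1\le\kappa^2\eta(B+\norm g_1)$, and so
\begin{align}
\norm g_1\le2\kappa^2\eta B\le\frac{\epsilon}{2m}.
\end{align}
Read each $\hat t_S$ from the system belonging to the first virtual index of $S$.
Then $\Delta=\hat T-T$ has $\norm\Delta_1\le\epsilon/2$.

Cluster operators commute, so $e^{\hat T}\ket\Phi\propto e^\Delta\ket\psi$.
The trace distance between two pure states equals the distance from one unit vector to the line through the other.
Here it is at most $\norm{(e^\Delta-1)\ket\psi}\le e^{\epsilon/2}-1\le\epsilon$.
The number of copies follows from \cref{thm:shadows}, since changing the orbital basis of an estimated $r$-RDM multiplies its error by at most $m^r$.

Finally, the $r$-RDM contains the expectation of $A_j^\dagger A_j$ for every $j\in[m]$.
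A state with the same $r$-RDM is thus supported on $\bigcap_j\ker A_j=e^T\bigcap_j\ker z_j^\dagger$, which is the line through $\ket\psi$.
\end{proof}

\generalthm*

\begin{proof}
Fix $j\in\vir$. For $p$ supported on $\mathcal S_j$, let $Q(p)=\norm{(z_j^\dagger-p)\ket\psi}^2$.
This function is determined by the Gram matrix of the vectors $z_j^\dagger\ket\psi$ and $z_S\ket\psi$, $S\in\mathcal S_j$.
By semidefinite programming, find a positive semidefinite matrix within $\eta$ of the estimated Gram matrix in every entry. The true Gram matrix shows that one exists.
It defines a convex function $\hat Q$ with $\abs{\hat Q-Q}\le2\eta B^2$ on the ball $\norm p_1\le B-1$.
Let $\hat p$ minimize $\hat Q$ on this ball.

The part $p$ of $\partial_jT$ of degree at most $r$ lies in the ball, and $Q(p)\le\tau^2$ because $A_j\ket\psi=0$.
Hence $Q(\hat p)\le\tau^2+4\eta B^2$, and
\begin{align}
\norm{(\hat p-p)\ket\psi}\le\sqrt{Q(\hat p)}+\sqrt{Q(p)}\le2\tau+2B\sqrt\eta .
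\end{align}
Now apply the second bound of \cref{lem:key} with $d=r$.
\end{proof}

\section{Learning the reference}\label{sec:unknown}

\subsection{Useful facts}

\begin{fact}[\cite{DK70}]\label{fact:dk}
Suppose that the $d$th and $(d+1)$st eigenvalues of a Hermitian matrix differ by at least $\gamma$.
A Hermitian perturbation of norm $\theta$ moves the projector onto the first $d$ eigenvectors by at most $2\theta/\gamma$ in operator norm.
Two projectors of equal rank at distance $\theta$ are conjugate by a unitary $u$ with $\norm{u-1}\le2\theta$.
\end{fact}

\begin{fact}[\cite{CW01}]\label{fact:cw}
A nonzero polynomial $q$ of degree $d$ in independent Gaussians satisfies
$\Pr\bigl[\abs q\le\theta(\mathbb E\abs q^2)^{1/2}\bigr]=O(d\,\theta^{1/d})$.
\end{fact}

\begin{fact}\label{fact:gauss}
If $\xi$ is a standard complex Gaussian vector, then $\mathbb E\exp(-\norm{y+A\xi}^2)\le\det(1+A^\dagger A)^{-1}$ for every vector $y$ and matrix $A$.
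\end{fact}
\noindent
Indeed, the expectation equals the right side times $\exp(-y^\dagger(1+AA^\dagger)^{-1}y)$.

\begin{fact}\label{fact:irrep}
If $s+l\le d$, then the traceless tensors in $\bigwedge^s\mathbb C^d\otimes\bigwedge^l(\mathbb C^d)^*$ form an irreducible representation of $\mathrm U(d)$.
They are the orthogonal complement of the multiples of the identity tensor.
\end{fact}
\noindent
This is a standard consequence of Pieri's rule.

\subsection{An approximate reference suffices}

Let $\Pi$ be the $m\times m$ projector onto the occupied space.

\begin{lemma}\label{lem:approx}
Let $T$ be $B$-bounded, of rank at most $k$. There is a $\theta=\epsilon/(mB)^{O(k)}$ with the following property.
Given a rank-$n$ projector $\hat\Pi$ with $\norm{\hat\Pi-\Pi}\le\theta$, and the $r$-RDM of $\ket\psi$ to accuracy $\theta$ in any known basis, one can compute in time $m^{O(k)}$ a rank-$k$ coupled-cluster state within trace distance $\epsilon$ of $\ket\psi$.
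\end{lemma}

\begin{proof}
By \cref{fact:dk}, an orbital rotation within $2\theta$ of the identity takes $\Pi$ to $\hat\Pi$.
It takes $\ket\psi$ to a vector $\ket{\psi'}$ at distance at most $2m\theta$.
This vector is exactly a rank-$k$ coupled-cluster state whose reference has occupied space $\hat\Pi$.
In any orbital basis adapted to $\hat\Pi$, its amplitudes have $\ell_2$ norm $\norm T_2\le mB$.
There are at most $m^{2k}$ of them, so its cluster operator is $2m^{k+1}B$-bounded.
In such a basis, our data give the $r$-RDM of $\ket{\psi'}$ to accuracy $(m^r+4m)\theta$.
Apply \cref{thm:known} to $\ket{\psi'}$ with error $\epsilon/2$.
\end{proof}

\eventhm*

\begin{proof}
Every determinant in $\ket\psi$ has an even number of electrons in virtual orbitals.
So $\braket{\psi|b_j^\dagger b_i|\psi}=0$ for $i\in\occ$ and $j\in\vir$, and the 1-RDM is block diagonal.
By hypothesis, $\Pi$ projects onto its top $n$ eigenvectors, which are separated from the others by a gap $\gamma$.
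Accuracy $\gamma\theta/(2m)$ therefore gives $\norm{\hat\Pi-\Pi}\le\theta$ by \cref{fact:dk}, and \cref{lem:approx} applies.
\end{proof}

\subsection{The spectral algorithm}

\smoothedthm*

Put $L=mB/(\sigma\delta)$. From here on, implied constants may depend on $k$ and $\nu$.
Call a bound involving $L^{O(1)}$ \emph{likely} if, for every constant $a$, it holds with probability at least $1-L^{-a}$ once the hidden exponent is large enough.
Any $L^{O(1)}$ likely bounds, with uniform exponents, are jointly likely.
By Markov's inequality, $\norm T_1\le L^{O(1)}$ is likely.

Let $\Omega$ be the Grassmann algebra on $2m$ anticommuting \emph{symbols} $a_j^\dagger,a_j$, with the monomials orthonormal.
Norms of symbols and polynomials are now $\ell_2$ norms unless marked otherwise.
For $f\in\Omega$, let $\no f$ be the corresponding operator with creation operators ordered to the left.
Let $e=\sum_ja_j^\dagger a_j\in\Omega$.
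The inner product, the ordering and $e$ do not depend on the orbital basis.
The algorithm can thus work in the given basis, while the analysis uses the orbitals $b_j$.

In the latter basis the symbols are those of $z_j$ and $z_j^\dagger$, which we write as $z_j$ and $w_j$.
A monomial $z_Sw_R$ has \emph{type} $(\abs S,\abs R)$.
For $U\subseteq[m]$, let $\Omega_U^{s,l}$ be the span of the monomials of type $(s,l)$ with $S\subseteq U$ and $R\subseteq[m]$. Set
\begin{align}
e_U^\vir&=\sum_{j\in U\cap\vir}z_jw_j,&
e_U^\occ&=\sum_{j\in U\cap\occ}z_jw_j,&
e_U&=e_U^\vir-e_U^\occ ,
\end{align}
so that $e=e_{[m]}$.
Write $g|_U$ for the result of setting $z_j=0$ for $j\notin U$.
Let $P$ be the rank-$k$ part of $T$, and define an algebra homomorphism $M_U$ from symbols to polynomials by
\begin{align}
M_Uz_j&=z_j|_U,& M_Uw_j&=(\partial_jP)|_U .
\end{align}
Every monomial of $P$ has $k$ indices of each kind. Euler's identity therefore gives
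\begin{align}\label{eq:euler}
M_Ue_U^\vir=M_Ue_U^\occ=kP|_U,\qquad M_Ue_U=0 .
\end{align}
The next lemma says that, robustly, there is no other low-degree relation.
Call $U$ \emph{$c$-large} if it contains at least $cm$ indices of each kind.

\begin{restatable}{lemma}{relationslem}\label{lem:relations}
Fix $c>0$ and $s,l\ge0$ with $s+l\le r$.
For sufficiently large $m$ and any fixed $c$-large set $U$, it is likely that
\begin{align*}
\norm{M_Uf}\ge L^{-O(1)}\dist\bigl(f,\;e_U\,\Omega_U^{s-1,l-1}\bigr)\qquad\text{for all }f\in\Omega_U^{s,l}.
\end{align*}
A space with a negative index is zero, and the exponent may depend on $c$.
\end{restatable}

We first use the lemma, and prove it in \cref{sec:relations}.

\begin{proof}[Proof of \cref{thm:smoothed}]
Consider the combinations of monomials with $i-1$ creation and $i$ annihilation symbols, for $1\le i\le k$.
Let $\mathcal T$ consist of those that are orthogonal to the ideal $e\,\Omega$.
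On $\mathcal T$, define the Hermitian form
\begin{align}
H(f)=\norm{\no f\ket\psi}^2 .
\end{align}
The $r$-RDM to accuracy $\eta$ gives $H$ to within $m^{O(1)}\eta$ in operator norm.
For $j\in\vir$, the symbol $\alpha_j=w_j-\partial_jT$ lies in $\mathcal T$, because none of its monomials contains a pair $z_iw_i$.
Also $\no{\alpha_j}=A_j$.
So $H$ vanishes on the span $\mathcal A$ of the $\alpha_j$, which has dimension $m-n$.

We claim that it is likely that
\begin{align}\label{eq:gap}
\dist(f,\mathcal A)\le L^{O(1)}\sqrt{H(f)}\qquad\text{for all }f\in\mathcal T .
\end{align}
Define a polynomial $g$ by $e^{-T}\no f\,e^T\ket\Phi=g\ket\Phi$, so that $\no f\ket\psi=g\ket\psi$.
This conjugation fixes $z_j$, and it turns $z_j^\dagger$ into the operator that acts on polynomials as $\partial_j+\partial_jT$.
The latter raises the degree by at most $r$, and its leading part is multiplication by $\partial_jP$.
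Hence the component $f_{s,l}$ of type $(s,l)$ contributes $M_{[m]}f_{s,l}$ to $g$ in degree $s+rl$.
Its other contributions have lower degree and norm at most $L^{O(1)}\norm{f_{s,l}}$.
In particular $\deg g\le r^2$, and \cref{lem:key} gives $\norm g\le L^{O(1)}\sqrt{H(f)}$.

Call $s+rl$ the \emph{weight} of a type.
A type of weight above $r$ has $l\ge1$ and $s<r$, so it is determined by its weight.
Since $e$ has type $(1,1)$, each $f_{s,l}$ is orthogonal to $e\,\Omega$.
Apply \cref{lem:relations} with $U=[m]$ to these types, in decreasing order of weight.
There are $O(1)$ of them, so each satisfies $\norm{f_{s,l}}\le L^{O(1)}\sqrt{H(f)}$.

The remaining types are $(0,1)$ and $(s,0)$.
The component of type $(0,1)$ is a combination of annihilation symbols, so it equals $\sum_{j\in\vir}c_jw_j$ for some $c_j$.
Thus $f-\sum_jc_j\alpha_j$ is a polynomial $h$ in the $z_j$ plus the small components just bounded.
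Since $A_j\ket\psi=0$, we get $\norm{h\ket\psi}\le L^{O(1)}\sqrt{H(f)}$.
A second use of \cref{lem:key} bounds $\norm h$ and proves \cref{eq:gap}.
So the kernel of $H$ is $\mathcal A$, and its other eigenvalues are at least $L^{-O(1)}$.

It remains to pass from $\mathcal A$ to $\Pi$.
For an orbital $x\in\mathbb C^m$, let $D_x=\sum_jx_j\,\partial/\partial a_j$.
Let $f^{\mathrm{top}}$ be the part of $f$ of total degree $r$, and define
\begin{align}
W(x)=\sum_f\norm{D_xf^{\mathrm{top}}}^2,
\end{align}
where $f$ runs over an orthonormal basis of $\mathcal A$.
This Hermitian form is a known linear function, of norm $m^{O(1)}$, of the projector onto $\mathcal A$.
As $r\ge3$, we have $\alpha_j^{\mathrm{top}}=-\partial_jP$, which contains no annihilation symbol of a virtual orbital.
So $W$ vanishes on the virtual space.
If $x$ lies in the occupied space, with coordinates $x_i$ in the reference basis, then $D_x=\sum_{i\in\occ}x_i\partial_i$.
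Each monomial of $D_xP$ has $k$ virtual indices, so
\begin{align}
W(x)\sum_{j\in\vir}\norm{\alpha_j}^2
\ge\sum_{j\in\vir}\norm{D_x\partial_jP}^2
=k\norm{D_xP}^2\ge L^{-O(1)}\norm x^2 .
\end{align}
The last step is \cref{lem:relations} for type $(0,1)$.
Hence the range of $W$ is the occupied space, and its nonzero eigenvalues are at least $L^{-O(1)}$.

The algorithm takes the lowest $m-n$ eigenvectors of the estimated $H$, forms $W$ from them, and lets $\hat\Pi$ project onto the top $n$ eigenvectors of the result.
Two uses of \cref{fact:dk} give $\norm{\hat\Pi-\Pi}\le L^{O(1)}\eta$.
Taking $\eta=\epsilon/L^{O(1)}$, we finish with \cref{lem:approx} and \cref{thm:shadows}.
The likely bounds and the measurements can each be made to fail with probability at most $\delta/2$.
\end{proof}

\subsection{Relations among the derivatives of a perturbed form}\label{sec:relations}

\relationslem*

A plain union bound over a net is too weak here.
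There can be $\Theta(m^r)$ unknown coefficients, while a given $f$ may be sensitive to only a smaller multiple of $m^r$ random amplitudes.
We instead weight each net point by a determinant that measures how much randomness it sees.
Two auxiliary lemmas are needed; their proofs close the section.

\begin{lemma}\label{lem:lattice}
For integers $a,b\ge1$ and reals $\lambda\ge1$ and $q\ge a+b$,
\begin{align}
\sum_{F\in\mathbb Z[i]^{a\times b}}\det\bigl(1+FF^\dagger/\lambda^2\bigr)^{-q}\le(8\lambda)^{2ab}.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:mult}
For sufficiently large $m$ and a fixed $c$-large set $U$, it is likely that $\norm{P|_U\,g}\ge L^{-O(1)}\norm g$ for all polynomials $g$ of degree at most $r^2$ in the variables of $U$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:relations}]
We use only that $P=P_0+\sigma\sum_S\xi_Sz_S$ with $\norm{P_0}$, $m$ and $1/\sigma$ at most $L$, and we prove the lemma in this generality.
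We induct on $l$, for all $s$ and $c$ at once.
For $l=0$ the map $M_U$ is the identity, so let $l\ge1$.
Note that $\dim\Omega_U^{s,l}\le m^r$.

\emph{Step 1: tests.}
Split $U$ into $K$ blocks, spreading each kind of index as evenly as possible.
Regard $[m]\setminus U$ as one more block.
A monomial $z_Sw_R$ is \emph{separated} if no block meets both $S$ and $R$.
A \emph{test} $\omega$ consists of three disjoint sets:
\begin{itemize}
\item a union $X$ of $r$ blocks of $U$;
\item the set $I$ of all occupied, or all virtual, indices in one other block, provided it is nonempty;
\item the union $Y$ of the remaining blocks of $U$.
\end{itemize}
If $K\ge4(r+1)$ and $m$ is large, then $Y$ is $c/2$-large.
So at least $D=\lceil c_1m^r\rceil$ sets $Q\subseteq Y$ form a rank-$k$ excitation together with an index of $I$.
Here $c_1>0$ depends on $c$ and $k$, but not on $K$.
At most $r^2m^{r-1}(m/K+2)$ monomials of $\Omega_U^{s,l}$ are not separated.
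Fix the constant $K$ so that this is at most $D/8$ for large $m$.
The number $J$ of tests is then a constant.

For $f\in\Omega_U^{s,l}$, define a matrix $F_\omega(f)$ with rows indexed by $I$.
Row $j$ lists the coefficients in $\partial f/\partial w_j$ of the monomials $z_Sw_R$ of type $(s,l-1)$ with $S\subseteq X$ and $S\cap R=\emptyset$.
This matrix has at most $m$ rows and $m^{r-1}$ columns, and its entries are zero or signed coefficients of $f$.
Every separated coefficient occurs in some $F_\omega(f)$: let $I$ contain one of its $w$-indices, and let $X$ cover its $z$-indices.

\emph{Step 2: a single symbol.}
Each $X$ is $c/K$-large, and every monomial in a multiple of $e_X$ has $S\cap R\ne\emptyset$.
By induction, for some $\beta=L^{O(1)}$, the following event $\mathcal E_X$ is likely.
For every $f'\in\Omega_X^{s,l-1}$, the coefficients of $f'$ with $S\cap R=\emptyset$ have norm at most $\beta\norm{M_Xf'}$.
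Let $\mathcal E$ be the likely event that all the $\mathcal E_X$ hold and that $M_U$ has norm at most $\beta$ on $\Omega_U^{s,l}$.

Fix $f$ and a test.
Call the Gaussians $\xi_{\{j\}\cup Q}$ with $j\in I$ and $Q\subseteq Y$ \emph{fresh}, and condition on all the others.
This determines $M_X$ and $\mathcal E_X$.
Restriction to $X\cup Y$ sets $z_j=0$ for $j\in I$.
So a fresh Gaussian enters $M_{X\cup Y}$ only through a term $\pm\sigma\xi_{\{j\}\cup Q}z_Q$ in the image of $w_j$.

Expand $M_{X\cup Y}f$ in the variables of $Y$.
For each $Q$ as above, let $y_Q$ be the coefficient of $z_Q$, which is a polynomial in the variables of $X$.
Since $\abs Q=r$, and each fresh Gaussian already carries $r$ variables of $Y$,
\begin{align}
y_Q=y_Q^0+\sigma\sum_{j\in I}\pm\,\xi_{\{j\}\cup Q}\;M_X\frac{\partial f}{\partial w_j},
\end{align}
where $y_Q^0$ contains no fresh Gaussian.
The $y_Q$ are conditionally independent, and $\sum_Q\norm{y_Q}^2\le\norm{M_Uf}^2$.
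On $\mathcal E_X$, every row vector $x\in\mathbb C^I$ satisfies
\begin{align}
\norm[\Big]{\sum_{j\in I}x_jM_X\frac{\partial f}{\partial w_j}}\ge\beta^{-1}\norm{xF_\omega(f)} .
\end{align}
Put $\rho=1+\beta m^{r/2}$ and $\lambda=\rho\beta/\sigma$.
Markov's inequality for $\exp(-\sum_Q\norm{y_Q}^2/\rho^2)$, together with \cref{fact:gauss}, yields
\begin{align}\label{eq:smallball}
\Pr\bigl[\mathcal E\text{ and }\norm{M_Uf}\le\rho\bigr]&\le3\,d_\omega(f)^{-D},
&d_\omega(f)&=\det\bigl(1+F_\omega(f)F_\omega(f)^\dagger/\lambda^2\bigr).
\end{align}

\emph{Step 3: all symbols.}
Let $Z$ be an integer, at least a sufficiently large power of $L$.
We claim that the following is likely:
\begin{align}\label{eq:separated}
\text{if $\norm f=1$ and $\norm{M_Uf}\le Z^{-2}$, then all separated coefficients of $f$ have modulus below $2/Z$.}
\end{align}
Suppose that $\mathcal E$ holds and $f$ is a counterexample.
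Round the coefficients of $Z^2f$ to Gaussian integers, obtaining $f'$.
Then $\norm{M_Uf'}\le\rho$, some separated coefficient of $f'$ has modulus at least $Z$, and each coefficient takes one of at most $9Z^4$ values.
The large coefficient gives $\max_\omega d_\omega(f')\ge Z^2/\lambda^2$. Hence
\begin{align}
\min_\omega d_\omega(f')^{-D}\le(\lambda/Z)^D\prod_\omega d_\omega(f')^{-D/(2J)} .
\end{align}
The symbol $f'$ is determined by its $J$ matrices $F_\omega(f')$ and its at most $D/8$ coefficients that are not separated.
For large $m$ we have $D/(2J)\ge m+m^{r-1}$, so \cref{lem:lattice} applies to each matrix.
Summing \cref{eq:smallball} over all possible $f'$ gives at most
\begin{align}
3\,(9Z^4)^{D/8}\,(\lambda/Z)^D\,(8\lambda)^{2Jm^r}
\le3\,\bigl(2\lambda/\sqrt Z\bigr)^D(8\lambda)^{2Jm^r}.
\end{align}
Here $D\ge c_1m^r$, and $\lambda=L^{O(1)}$ does not depend on $Z$.
For any constant $a$, the sum is therefore below $L^{-a}$ once $Z\ge L^{O(1)}$. This proves \cref{eq:separated}.

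\emph{Step 4: changing basis.}
Consider the group of unitary rotations within $U\cap\occ$ and within $U\cap\vir$.
It acts on the $z_j$, and by the conjugate matrices on the $w_j$.
By the chain rule, $M_U^{uP}(uf)=uM_U^P(f)$, where the superscript indicates the form used.
The action preserves $\norm{P_0}$ and the law of the noise, so Step 3 applies to $uP$ for each fixed $u$.

Let $\mathcal I=e_U^\vir\,\Omega_U^{s-1,l-1}+e_U^\occ\,\Omega_U^{s-1,l-1}$.
Decompose its orthogonal complement in $\Omega_U^{s,l}$ according to the $w$-indices outside $U$ and the numbers of $z$- and $w$-indices of each kind inside $U$.
By \cref{fact:irrep}, each summand is irreducible.
Each contains a separated monomial, obtained by placing $S$ in one block and $R\cap U$ in another.
Write $f^{\mathrm{sep}}$ for the separated part of $f$.
Schur's lemma gives, for Haar-random $u$,
\begin{align}
\mathbb E_u\norm{(uf)^{\mathrm{sep}}}^2\ge m^{-r}\dist(f,\mathcal I)^2 .
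\end{align}
By Carath\'eodory's theorem, the Hermitian form on the left is a convex combination of the forms belonging to at most $m^{2r}+1$ fixed elements $u$.
Apply \cref{eq:separated} to each of these $uP$. It is then likely that
\begin{align}\label{eq:ideal}
\norm f=1\ \text{ and }\ \norm{M_Uf}\le Z^{-2}\quad\Longrightarrow\quad\dist(f,\mathcal I)\le2m^r/Z .
\end{align}

\emph{Step 5: the Euler terms.}
By \cref{eq:euler}, it suffices to rule out a unit vector $f$ that is orthogonal to the multiples of $e_U$ and has $\norm{M_Uf}\le Z^{-2}$.
Take $Z\ge4m^r$. If $s=0$, then $\mathcal I=0$ and \cref{eq:ideal} rules it out already.

Otherwise, $f$ is within $2m^r/Z\le1/2$ of some $\tilde f=e_Uh'+e_U^\vir h$ with $h,h'\in\Omega_U^{s-1,l-1}$.
By moving multiples of $e_U$ into the first term, we may take $h$ orthogonal to them.
Taking the inner product with $f$ shows that $\norm{e_U^\vir h}\ge1/2$, and so $\norm h\ge1/(2m)$.
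By \cref{eq:euler}, \cref{lem:mult} and the induction hypothesis for type $(s-1,l-1)$,
\begin{align}
\norm{M_U\tilde f}=k\norm{P|_U\,M_Uh}\ge L^{-O(1)},
\end{align}
with an exponent independent of $Z$.
On the other hand, $\norm{M_U\tilde f}\le Z^{-2}+2\beta m^r/Z$.
These bounds contradict each other when $Z$ is a large enough power of $L$.
\end{proof}

\begin{proof}[Proof of \cref{lem:lattice}]
Fix the first $a-1$ rows $F_0$, and put $A=1+F_0^\dagger F_0/\lambda^2$.
With last row $x$, the determinant equals $(1+\abs x_A^2)\det A$, where $\abs x_A^2=xA^{-1}x^\dagger/\lambda^2\le\norm x^2$.
Open Euclidean balls of radius $1/2$ about lattice points are disjoint.
Comparing volumes shows that at most $(3t\lambda)^{2b}\det A$ lattice rows have $\abs x_A\le t$, for every $t\ge1$.
Summing over dyadic shells and using $q\ge b+1$,
\begin{align}
\sum_x(1+\abs x_A^2)^{-q}\le\Bigl((3\lambda)^{2b}+(6\lambda)^{2b}\sum_{i\ge0}4^{i(b-q)}\Bigr)\det A\le(8\lambda)^{2b}\det A .
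\end{align}
So the sum with parameters $(a,q)$ is at most $(8\lambda)^{2b}$ times the sum with parameters $(a-1,q-1)$.
The sum with no rows equals $1$.
\end{proof}

\begin{proof}[Proof of \cref{lem:mult}]
Let $d=r^2$.
For each $S\subseteq U$ with $\abs S\le d$, fix a set $S'\subseteq U$ of constant size that contains $S$ and $2d+1$ disjoint rank-$k$ excitations $Q_i$.
Consider multiplication by $P|_{S'}$ on polynomials of degree at most $d$ in the variables of $S'$.
It is a matrix of constant size, whose entries are zero or signed amplitudes.

For the particular form $E=\sum_iz_{Q_i}$, this matrix is injective.
Indeed, $[E^\dagger,E]$ multiplies a monomial by the number of $Q_i$ that it avoids minus the number that it contains.
This is at least $1$, so $\norm{Eg}^2\ge\norm g^2$.

Hence some maximal minor is a nonzero homogeneous polynomial in the amplitudes, with integer coefficients and constant degree $d'$.
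Distinct monomials in the $\xi_S$ are orthogonal and have second moment at least $1$.
The top-degree terms therefore show that the minor has second moment at least $\sigma^{2d'}$.
By \cref{fact:cw}, it is likely to have modulus at least $L^{-O(1)}$, for all $S$ at once.
It is also likely that all entries are at most $L^{O(1)}$, and then each matrix has least singular value at least $L^{-O(1)}$.

Given $g$, let $g_S$ be its largest coefficient. Then
$\norm{P|_U\,g}\ge\norm{P|_{S'}\,g|_{S'}}\ge L^{-O(1)}\abs{g_S}\ge L^{-O(1)}\norm g$.
\end{proof}

\section{Encoding quantum circuits}\label{sec:circuits}

\circuitprop*

\begin{proof}
Group the orbitals into disjoint occupied--virtual pairs, and give each pair the variable $v=z_iz_j$.
These variables commute and square to zero, so a polynomial in them describes a state of qubits.
We build the exponential of a quadratic form in them, starting from $1$ and keeping a set of \emph{live} variables.
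Three moves preserve this form:
\begin{enumerate}
\item multiplying by $1+cvv'$ for two live variables;
\item rescaling a live variable by a phase;
\item multiplying by $1+vv'$ with $v$ live and $v'$ new, rescaling $v$ by $\lambda$, and retiring $v$ in favor of $v'$.
\end{enumerate}
The third move sends $f_0+f_1v$ to $f_0+\lambda v(f_1+f_0v')$.
It applies $\lambda X$ to the qubit if the retired variable is present, and $\ket0\bra0$ if it is absent.

Consider first the branch in which all retired variables are present.
Conjugating the first move by $X$ gives either shear on the span of $\ket{01}$ and $\ket{10}$, while fixing $\ket{00}$ and $\ket{11}$.
Three shears with bounded coefficients give a rotation by $\pi/4$ or $\pi/2$ on this span.
With phases, the former gives the Hadamard gate on a dual-rail qubit.
The latter, followed by exchanging the names of the two variables, is a controlled-$Z$ up to a phase gate.
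Each dual-rail gate, and each initialization, is thus a unitary made from $O(1)$ moves.

Up to a scalar, the full state is $\sum_R\lambda^{-\abs R}\ket R\ket{\phi_R}$, where $R$ is the set of absent retired variables.
The vector $\ket{\phi_\emptyset}$ is the encoded output.
Gates untouched by $R$ are unitary and the others have bounded norm, so $\norm{\phi_R}\le C^{\abs R}$ for a constant $C$.
The terms with $R\ne\emptyset$ have total squared norm at most $(1+C^2/\lambda^2)^{O(N)}-1$.
This is at most $\theta^2$ for a suitable $\lambda=O(\sqrt N/\theta)$.
The quadratic form is a sum of $O(N)$ doubles, each with coefficient $O(\lambda^2)$.
\end{proof}

\end{document}
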